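\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OPT}{\mathrm{OPT}_\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Computational Phase Transition for Linear Models\\ under Demographic Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal trade-off between risk and demographic parity is known when scores may be transformed separately in each group. A deployed linear model usually has one slope vector for everybody, and finding the best fair one is a nonconvex problem. We determine when it can be solved efficiently. Let $\lambda$ be the weight on Wasserstein unfairness, and let $L$ bound the factor by which the optimal fair repair stretches a linear score. If $\lambda(L-1)\le1$, alternating repair with least squares converges to the global optimum, for any feature distribution and any number of groups. If $\lambda(L-1)>1$, the problem has no approximation scheme unless $\mathrm P=\mathrm{NP}$, even for Gaussian groups and even for two groups. When $L$ is unrestricted, we identify the best polynomial-time approximation ratio for every $\lambda$. A semidefinite relaxation attains it for Gaussian groups. For general data it equals $1+\lambda$, the ratio of ordinary least squares. Finally, under a relative fairness constraint, it is NP-hard to improve on shrinking the score toward its mean, even when an exactly fair linear model loses almost no accuracy.
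\end{abstract}

\section{Introduction}

Credit scorecards and insurance tariffs are often linear because a single table of coefficients can be inspected and applied to every applicant. \emph{Demographic Parity} (DP) asks that the resulting score have the same distribution in all protected groups. Among unrestricted predictors, the best way to meet this requirement is to transport the scores of each group to their Wasserstein barycenter \citep{chzhen2020,legouic2020,chzhen2022}.

\citet{tierny2025} ask what this requirement does to the coefficients of a linear model. For Gaussian groups, they split unfairness into terms caused by group means and an \emph{indirect structural bias} caused by group covariances. They pose the problem of finding the best fair linear model, and give a predictor that removes structural bias by rescaling the slopes in each group. That predictor has one table of coefficients per group. This leaves a basic question: \emph{can the best fair linear model with a single slope vector be computed, and if not, how closely can it be approached?}

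\subsection{Main Contributions}

We study both the penalized objective, excess risk plus $\lambda$ times unfairness, and the constrained problem.
\begin{itemize}
\item We locate a sharp computational threshold at $\lambda(L-1)=1$ (Theorem~\ref{thm:main}). Up to it, a simple iteration finds the global optimum without any Gaussian assumption. Immediately beyond it, approximation within some constant factor is NP-hard.
\item For Gaussian groups whose standard deviations differ by a factor of at most $\kappa$ in every direction, we show that the threshold is exactly $\lambda=\kappa(\kappa+1)^2/\big((\kappa-1)(\kappa^3-1)\big)$ (Theorem~\ref{thm:kappa}).
\item Without regularity, we determine the optimal approximation ratio for every $\lambda$, for Gaussian groups (Theorem~\ref{thm:gauss}) and for general data (Theorem~\ref{thm:general}).
\item For the constrained problem, we show that uniform shrinkage is optimal in the worst case among efficient methods (Theorem~\ref{thm:shrink}).
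\end{itemize}
All lower bounds are NP-hardness results. Proofs are in the appendices.

\subsection{Related Work}

\citet{chzhen2022} find the risk--fairness frontier over all predictors. They and \citet{fukuchi2023} obtain minimax rates in Gaussian linear models, and \citet{fukuchi2025} obtains rates for post-processing under Lipschitz conditions on the transport maps. Recent work treats other losses and other relaxations of DP \citep{feng2026,wang2026}. In these results the fair predictor may depend freely on the group.

Within linear models, constraints on means or correlations can be handled exactly \citep{calders2013,komiyama2018}, but they do not see structural bias. \citet{agarwal2019} handle the full distribution using an optimization oracle and a randomized predictor. \citet{jiang2019} train with a Wasserstein penalty by gradient steps and barycenter updates. Our iteration is of that type; what we add is a global guarantee and its exact range. \citet{woodworth2017} prove a hardness result for linear predictors under equalized odds, from an average-case assumption. We know of no earlier sharp threshold or tight approximation ratio for linear regression under Wasserstein DP.

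Several tools come from elsewhere. Proposition~\ref{prop:curv} is close in spirit to the stability of Lipschitz transport maps \citep{gigli2011} and to the extendible geodesics of \citet{legouic2023}. Our rounding descends from the $2/\pi$ theorem of \citet{nesterov1998}. The subspace in Lemma~\ref{lem:subspace}, its decoding, and its use with a central limit theorem are due to \citet{grsw2016} and \citet{brs2017}. Matching a semidefinite gap by a reduction follows the pattern of \citet{raghavendra2008}.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Instances & Achievable ratio & NP-hard ratio\\
\midrule
$L$-regular & $1+\delta$ if $\lambda(L-1)\le1$ & $1+c$ if $\lambda(L-1)>1$\\
Gaussian, $\kappa$-comparable & $1+\delta$ if $\lambda\le\lambda^*(\kappa)$ & $1+1/\mathrm{poly}$ if $\lambda>\lambda^*(\kappa)$\\
Gaussian & $\rho(\lambda)+\delta$ & $\rho(\lambda)-\delta$\\
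General & $1+\lambda$ & $1+\lambda-\delta$\\
\bottomrule
\end{tabular}
\caption{Results for the penalized problem. Here $\delta>0$ is arbitrary and $c=c(\lambda,L)>0$.}
\end{table}

\subsection{Outline of the Paper}

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:limits} explains why existing formulas do not solve it. Section~\ref{sec:transition} presents the phase transition. Section~\ref{sec:beyond} describes what is achievable beyond it, and Section~\ref{sec:practice} discusses implementation.

\section{Problem Formulation}\label{sec:problem}

The features $X\in\R^d$ and the response $Y\in\R$ are square integrable. The group $S\in[M]$ has probabilities $p_s>0$. We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the $L^2$ norm and inner product of random variables, and $|\cdot|$ for the Euclidean norm. The linear models form the space
\[
\F=\{(x,s)\mapsto \beta^\top x+b_s:\ \beta\in\R^d,\ b\in\mathcal B\},
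\]
where $\mathcal B\subset\R^M$ is a given subspace containing the constants. Constant $b$ gives group-blind models, $b_s=\beta_0+\gamma s$ gives the class of \citet{tierny2025}, and $\mathcal B=\R^M$ gives free intercepts. Our results hold for each choice.

\subsection{Measuring Risk}

Let $P$ be the orthogonal projection onto $\F$, and let $f^*=PY$ be the least-squares model. The excess risk of $f\in\F$ is
\[
\Ex(f)=\|f-Y\|^2-\|f^*-Y\|^2=\|f-f^*\|^2 .
\]

\subsection{Measuring Unfairness}

Let $\nu_{f|s}$ be the law of $f$ given $S=s$, let $Q_s$ be its quantile function, and put $\bar Q=\sum_sp_sQ_s$. Following \citet{chzhen2022}, we use
\[
\U(f)=\min_\nu\sum_sp_s\W_2^2(\nu_{f|s},\nu)=\sum_sp_s\int_0^1(Q_s-\bar Q)^2 .
\]
The \emph{constrained problem} minimizes $\Ex$ over $\F$ subject to $\U(f)\le\varepsilon\,\U(f^*)$. For a fixed $\lambda>0$, the \emph{penalized problem} is
\[
\OPT=\min_{f\in\F}J_\lambda(f),\qquad J_\lambda=\Ex+\lambda\,\U .
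\]
A minimizer of $J_\lambda$ solves the constrained problem at its own level of unfairness. Throughout, $t=\lambda/(1+\lambda)$.

\subsection{Measuring Heterogeneity}

\begin{definition}[Regularity]
Let $L\ge1$. A score $f$ is \emph{$L$-regular} if $LQ_s-\bar Q$ is nondecreasing for every $s$. Equivalently, $\bar Q=T_s\circ Q_s$ for nondecreasing $L$-Lipschitz maps $T_s$. Its \emph{repair} is then $\Pi f=T_S(f)$. An instance is $L$-regular if every $f\in\F$ is.
\end{definition}

The repair is the usual barycenter post-processing. It is independent of $S$, and $\U(f)=\|f-\Pi f\|^2$.

An instance is \emph{Gaussian} if $X\mid S=s\sim\mathcal N(\mu_s,\Sigma_s)$. It is \emph{$\kappa$-comparable} if moreover $\Sigma_s\preceq\kappa^2\Sigma_{s'}$ for all $s,s'$. In complexity statements, the input lists $f^*$, the $p_s$ and the group laws. Each law is a finite mixture of possibly degenerate Gaussians with rational parameters, which includes finite data sets. The dimension $d$ is part of the input, and so is $M$ unless stated otherwise.

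\section{Limitations of Existing Closed-Form Solutions}\label{sec:limits}

For a model with slope $\beta$, put $\sigma_s=(\beta^\top\Sigma_s\beta)^{1/2}$ and $\bar\sigma=\sum_sp_s\sigma_s$. Let $\Sigma=\sum_sp_s\Sigma_s$.

\begin{lemma}[\citealp{tierny2025}, Propositions 5 and 6]
On a Gaussian instance, every $f\in\F$ satisfies
\begin{equation}\label{eq:decomp}
\U(f)=\Var\big(\E[f\mid S]\big)+\Var(\sigma_S).
\end{equation}
If all $\sigma_s$ are positive, then $\Pi f(x,s)=(\bar\sigma/\sigma_s)\,\beta^\top(x-\mu_s)+\E f$.
\end{lemma}

A Gaussian instance is thus $L$-regular exactly when $\bar\sigma\le L\sigma_s$ for all $\beta$ and $s$.

\paragraph{Mean Bias.} The first term of \eqref{eq:decomp} is a convex quadratic in the coefficients. When the covariances are equal, it is the only term and the penalized problem is a linear system.

\paragraph{Structural Bias.} The second term equals $\beta^\top\Sigma\beta-\bar\sigma^2$, a difference of convex functions. The unrestricted solution $(1-t)f^*+t\,\Pi f^*$ has slope $(1-t+t\bar\sigma/\sigma_s)\beta^*$ in group $s$, so it generally leaves $\F$. In all our hard Gaussian instances the covariances are positive definite, the means vanish, and $f^*$ does not use $S$. Structural bias alone causes the hardness.

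\section{A Sharp Threshold for Optimal Fair Linear Regression}\label{sec:transition}

\subsection{Repair and Refit}

Start from $f_0=f^*$. Repair the current score, mix it with the response, and refit by least squares:
\begin{equation}\label{eq:iter}
f_{k+1}=P\big((1-t)Y+t\,\Pi f_k\big).
\end{equation}
The analysis rests on a two-sided bound for the curvature of $\U$.

\begin{proposition}[Curvature of Unfairness]\label{prop:curv}
If $f$ is $L$-regular, then every square-integrable score $h$ satisfies
\[
-(L-1)\|h-f\|^2\ \le\ \U(h)-\U(f)-2\ip{f-\Pi f}{h-f}\ \le\ \|h-f\|^2 .
\]
\end{proposition}

\subsection{The Phase Transition}

\begin{theorem}[Computational Threshold]\label{thm:main}
Fix $\lambda>0$ and $L\ge1$.
\begin{enumerate}
\item[(a)] If $\lambda(L-1)\le1$, then on every $L$-regular instance $J_\lambda$ is convex on $\F$, and for all $k\ge1$,
\[
J_\lambda(f_k)\le\Big(1+(1+\lambda)\min\{1/k,\,(tL)^{2k}\}\Big)\OPT .
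\]
\item[(b)] If $\lambda(L-1)>1$, there is $c>0$ such that approximating $\OPT$ within a factor $1+c$ on $L$-regular instances is NP-hard. This holds for Gaussian instances, and it also holds for instances with two groups.
\end{enumerate}
\end{theorem}

Since $tL<1$ is equivalent to $\lambda(L-1)<1$, convergence is geometric strictly below the threshold. Its rate does not depend on $d$ or $M$.

A $\kappa$-comparable instance is $\kappa$-regular, but comparability gives a larger tractable range. For $\kappa>1$, define
\[
\lambda^*(\kappa)=\frac{\kappa(\kappa+1)^2}{(\kappa-1)(\kappa^3-1)} .
\]

\begin{theorem}[Threshold for Comparable Covariances]\label{thm:kappa}
Fix $\lambda>0$ and $\kappa>1$, and consider $\kappa$-comparable Gaussian instances.
\begin{enumerate}
\item[(a)] If $\lambda\le\lambda^*(\kappa)$, the conclusion of Theorem~\ref{thm:main}(a) holds with $L$ replaced by $1+1/\lambda^*(\kappa)$.
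\item[(b)] If $\lambda>\lambda^*(\kappa)$, it is NP-hard to approximate $\OPT$ within a factor $1+1/\mathrm{poly}(\text{input size})$, for some polynomial.
\end{enumerate}
\end{theorem}

For example, if standard deviations differ by at most $20\%$ between groups, the iteration is globally optimal up to $\lambda^*(1.2)\approx39.9$.

\subsection{Interpreting the Threshold}

\paragraph{Perspective 1: A Certificate.} Proposition~\ref{prop:curv} assumes regularity only at $f$. Hence, on any instance, a fixed point of \eqref{eq:iter} whose own repair maps are $(1+1/\lambda)$-Lipschitz is a global minimizer. This is a condition on $M$ functions of one variable.

\paragraph{Perspective 2: When Noise Pays.} Suppose that the scores of a small group have standard deviation $1/L$, against $1$ for everybody else. Adding an uninformative component of variance $x^2$ in that group costs $x^2$ in risk. To first order, it saves $\lambda(L-1)x^2$ in penalty. Above the threshold the optimum therefore uses features that predict nothing. It must then spread their variance evenly over the subpopulations, and this can encode an NP-hard problem.

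\section{Optimal Approximation Beyond the Threshold}\label{sec:beyond}

We now drop regularity.

\subsection{Gaussian Groups}

Let $g\sim\mathcal N(0,1)$. For $m,v,\theta\ge0$, set
\[
D(m,v)=v^2+\lambda\big(\sqrt{m^2+v^2}-1\big)^2,\qquad
G_\theta(m,v)=\theta^2v^2+\lambda\,\E\big(|m+\theta vg|-1\big)^2 .
\]
The first is the cost of perturbing $m$ by the best centered noise of variance $v^2$. The second is the cost of Gaussian noise. Define
\begin{equation}\label{eq:rho}
\rho(\lambda)=\sup_\tau\ \frac{\inf_{\theta\ge0}\int G_\theta\,d\tau}{\int D\,d\tau},
\end{equation}
where $\tau$ ranges over finitely supported positive measures on $[0,\infty)^2$ with $\int D\,d\tau>0$.

\begin{theorem}[Optimal Ratio for Gaussian Groups]\label{thm:gauss}
Fix $\lambda,\delta>0$. On Gaussian instances, a randomized algorithm returns $\hat f\in\F$ with
\[
\E J_\lambda(\hat f)\le(\rho(\lambda)+\delta)\OPT+e
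\]
in time polynomial in the input size and $\log(1/e)$, for any numerical tolerance $e>0$. Approximating $\OPT$ within any constant factor smaller than $\rho(\lambda)$ is NP-hard. Moreover,
\[
1+\Big(1-\frac2\pi\Big)\lambda\ \le\ \rho(\lambda)\ \le\ 1+\frac78\lambda .
\]
\end{theorem}

\subsection{General Distributions}

For general data, no efficient method has a better worst-case ratio than ignoring fairness.

\begin{theorem}[Optimal Ratio for General Data]\label{thm:general}
Every instance satisfies $J_\lambda(f^*)\le(1+\lambda)\OPT$. Approximating $\OPT$ within any constant factor smaller than $1+\lambda$ is NP-hard, even for two groups with finitely supported features.
\end{theorem}

\subsection{The Constrained Problem}

The shrunken model $\E f^*+\sqrt\varepsilon\,(f^*-\E f^*)$ always meets the constraint, with excess risk $(1-\sqrt\varepsilon)^2\Var(f^*)$. For $\varepsilon>0$ it does not change the ranking of any two individuals. In the worst case it nevertheless cannot be improved efficiently.

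\begin{theorem}[Optimality of Shrinkage]\label{thm:shrink}
For every $\delta>0$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \textsc{Yes}: some $f\in\F$ has $\U(f)=0$ and $\Ex(f)\le\delta\,\Var(f^*)$.
\item[] \textsc{No}: for all $\varepsilon\in[0,1]$, every $f\in\F$ with $\U(f)\le\varepsilon\,\U(f^*)$ has $\Ex(f)\ge\big((1-\sqrt\varepsilon)^2-\delta\big)\Var(f^*)$.
\end{itemize}
This holds for Gaussian instances. It also holds for two equally likely groups with finitely supported features, and there the \textsc{No} conclusion extends to models with a separate slope in each group.
\end{theorem}

The first claim settles the approximability of the single-slope problem in the model of \citet{tierny2025}. The second shows that group-specific slopes, which solve the Gaussian case, do not restore tractability in general.

\section{Practical Implementation and Estimation}\label{sec:practice}

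\paragraph{Gaussian Groups.} Each step of \eqref{eq:iter} solves a linear system. With free intercepts and positive definite covariances, the slope update is
\[
\beta_{k+1}=(1-t)\beta^*+t\,\Sigma^{-1}\sum_sp_s\frac{\bar\sigma(\beta_k)}{\sigma_s(\beta_k)}\,\Sigma_s\beta_k .
\]
The first iterate is a covariance-weighted average of the group slopes of \citet{tierny2025}. In the tractable range, the optimal slope satisfies
\[
\sum_sp_s\Big(1+\lambda-\lambda\frac{\bar\sigma(\beta)}{\sigma_s(\beta)}\Big)\Sigma_s\,\beta=\Sigma\beta^* .
\]
Thus DP acts on a shared slope by reweighting the group covariances in the normal equations.

\paragraph{Other Distributions.} Under Theorem~\ref{thm:main}(a) the update is $tL$-Lipschitz with $tL\le1$, so errors made in successive steps at most add up. By Proposition~\ref{prop:curv}, the coordinates of $P(f-\Pi f)$ in an orthonormal basis of $\F$ are within $Lx/2$ of difference quotients of $\U/2$ with step $x$. Values of $\U$ can be estimated by sorting samples from each group, at a polynomial rate under a fourth-moment bound \citep{fournier2015}. Given $f^*$ and the basis, additive accuracy $\delta\|f^*\|^2$ therefore takes time polynomial in $d$, $M$, $1/\delta$ and a bound on the group-wise fourth moments of unit-norm models.

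\section*{Conclusion}

Over $L$-regular instances, fair linear regression is convex up to $\lambda(L-1)=1$ and NP-hard to approximate beyond that point. Without regularity, we have identified the best guarantees available in polynomial time. The lower bounds are worst-case statements: their instances concentrate the disparity on small subpopulations, except in Theorem~\ref{thm:kappa}. The optimal ratio for a fixed finite $L$ above the threshold remains open, as does the threshold for two equally likely groups.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2019)]{agarwal2019} A.~Agarwal, M.~Dud\'ik and Z.~S. Wu. Fair regression: quantitative definitions and reduction-based algorithms. \emph{ICML}, 2019.
\bibitem[Beck(2017)]{beck2017} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem[Bri\"et et~al.(2017)]{brs2017} J.~Bri\"et, O.~Regev and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing} 13, 2017.
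\bibitem[Calders et~al.(2013)]{calders2013} T.~Calders, A.~Karim, F.~Kamiran, W.~Ali and X.~Zhang. Controlling attribute effect in linear regression. \emph{ICDM}, 2013.
\bibitem[Chzhen et~al.(2020)]{chzhen2020} E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto and M.~Pontil. Fair regression with Wasserstein barycenters. \emph{NeurIPS}, 2020.
\bibitem[Chzhen and Schreuder(2022)]{chzhen2022} E.~Chzhen and N.~Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. \emph{Ann. Statist.} 50, 2022.
\bibitem[Feng et~al.(2026)]{feng2026} Y.~Feng, W.~Wang, R.~K.~W. Wong and X.~Zhang. Fair regression under demographic parity: a unified framework. arXiv:2601.10623, 2026.
\bibitem[Fournier and Guillin(2015)]{fournier2015} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem[Fukuchi(2025)]{fukuchi2025} K.~Fukuchi. Meta optimality for demographic parity constrained regression via post-processing. arXiv:2506.13947, 2025.
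\bibitem[Fukuchi and Sakuma(2023)]{fukuchi2023} K.~Fukuchi and J.~Sakuma. Demographic parity constrained minimax optimal regression under linear model. \emph{NeurIPS}, 2023.
\bibitem[Gigli(2011)]{gigli2011} N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.} 54, 2011.
\bibitem[Goldstein(2010)]{goldstein2010} L.~Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38, 2010.
\bibitem[Guruswami et~al.(2016)]{grsw2016} V.~Guruswami, P.~Raghavendra, R.~Saket and Y.~Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms} 12, 2016.
\bibitem[Jiang et~al.(2019)]{jiang2019} R.~Jiang, A.~Pacchiano, T.~Stepleton, H.~Jiang and S.~Chiappa. Wasserstein fair classification. \emph{UAI}, 2019.
\bibitem[Komiyama et~al.(2018)]{komiyama2018} J.~Komiyama, A.~Takeda, J.~Honda and H.~Shimao. Nonconvex optimization for regression with fairness constraints. \emph{ICML}, 2018.
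\bibitem[Le~Gouic et~al.(2020)]{legouic2020} T.~Le~Gouic, J.-M. Loubes and P.~Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.
\bibitem[Le~Gouic et~al.(2023)]{legouic2023} T.~Le~Gouic, Q.~Paris, P.~Rigollet and A.~Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.} 25, 2023.
\bibitem[Nesterov(1998)]{nesterov1998} Y.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9, 1998.
\bibitem[Raghavendra(2008)]{raghavendra2008} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? \emph{STOC}, 2008.
\bibitem[Tierny et~al.(2025)]{tierny2025} B.~Tierny, A.~Charpentier and F.~Hu. Decomposing direct and indirect biases in linear models under demographic parity constraint. arXiv:2511.11294, 2025.
\bibitem[Wang et~al.(2026)]{wang2026} W.~Wang, X.~Zhang and R.~K.~W. Wong. Fair regression under approximate demographic parity. arXiv:2610.25796, 2026.
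\bibitem[Woodworth et~al.(2017)]{woodworth2017} B.~Woodworth, S.~Gunasekar, M.~Ohannessian and N.~Srebro. Learning non-discriminatory predictors. \emph{COLT}, 2017.
\end{thebibliography}

\appendix

\section{Notations and Background}\label{app:background}

\subsection{Transport on the Line}

Enlarge the probability space by an independent uniform variable. Then
\begin{equation}\label{eq:dist}
\U(h)=\min\{\|h-w\|^2:\ w\text{ independent of }S\}.
\end{equation}
Indeed, every such $w$ couples each $\nu_{h|s}$ with one common law. Equality holds when $w$ is the barycenter quantile evaluated at the within-group rank of $h$, with ties broken at random. In particular, $\sqrt\U$ is $1$-Lipschitz.

For two groups, $\U(h)=p_1p_2\W_2^2(\nu_{h|1},\nu_{h|2})$. We also use the rearrangement inequality $\E[AB]\le\int_0^1Q_AQ_B$, where $Q_A,Q_B$ are the quantile functions of $A,B$.

\subsection{Smooth Convex Functions}

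Let $\phi$ be a differentiable convex function on a Euclidean space, with $\phi(y)\le\phi(x)+\ip{\nabla\phi(x)}{y-x}+\frac K2|y-x|^2$ for all $x,y$. Then $\nabla\phi$ is $K$-Lipschitz. If $x^*$ is a minimizer, gradient descent with step $1/K$ satisfies $\phi(x_k)-\phi(x^*)\le K|x_0-x^*|^2/(2k)$ \citep[Chapters 5 and 10]{beck2017}.

\subsection{Two Results Used in the Reductions}

\begin{lemma}[Mean central limit theorem; see \citealp{goldstein2010}]\label{lem:clt}
If $\xi_1,\dots,\xi_n$ are independent and centered, with total variance $\sigma^2>0$, then the $\W_1$ distance between the law of their sum and $\mathcal N(0,\sigma^2)$ is at most $\sigma^{-2}\sum_i\E|\xi_i|^3$.
\end{lemma}

A \emph{Label Cover} instance is a regular graph on $[N]$, with maps $\pi_{ej}:[n]\to[n']$ for each edge $e$ and each endpoint $j$. A labeling $(i_j)_{j\in[N]}$ satisfies $e=\{j,j'\}$ if $\pi_{ej}(i_j)=\pi_{ej'}(i_{j'})$.

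\begin{theorem}[Smooth Label Cover; \citealp{grsw2016}, in the form used by \citealp{brs2017}]\label{thm:lc}
For all $\zeta,\gamma>0$ there are integers $n,n'$ depending on $(\zeta,\gamma)$, and $T$ depending only on $\zeta$, such that it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies a fraction $\zeta$ of the edges. The instances have three further properties.
\begin{enumerate}
\item[(i)] For each vertex $j$ and labels $i\ne i'$, at most a fraction $\gamma$ of the edges at $j$ have $\pi_{ej}(i)=\pi_{ej}(i')$.
\item[(ii)] Every fiber of every $\pi_{ej}$ has at most $T$ elements.
\item[(iii)] For any constant $\alpha>0$, a set containing a fraction $\alpha$ of the vertices spans at least a fraction $\alpha^2/2$ of the edges.
\end{enumerate}
\end{theorem}

\section{Proofs for the Tractable Phase}

\subsection{Proof of Proposition~\ref{prop:curv}}

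Write $a=\Pi f$ and $\Delta=h-f$. Since $a$ is independent of $S$, \eqref{eq:dist} gives $\U(h)\le\|h-a\|^2$. Expanding the square gives the upper bound.

For the lower bound, let $w$ be independent of $S$, with quantile function $Q_w$. Given $S=s$, the variable $Lf-a$ has quantile function $LQ_s-\bar Q$, because that function is nondecreasing. Rearrangement within each group gives
\[
\ip{Lf-a}{w}\le\sum_sp_s\int_0^1(LQ_s-\bar Q)Q_w=(L-1)\int_0^1\bar QQ_w\le\frac{L-1}2\big(\|a\|^2+\|w\|^2\big).
\]
Also $\ip fa=\sum_sp_s\int Q_s\bar Q=\|a\|^2$. Therefore, with $z=w-a$,
\[
L\ip{f-a}{z}=\ip{Lf-a}w-(L-1)\ip aw\le\frac{L-1}2\|z\|^2 .
\]
Expanding $h-w=(f-a)+\Delta-z$, we obtain
\begin{align*}
\|h-w\|^2&\ge\U(f)+2\ip{f-a}\Delta+\|\Delta\|^2-2\ip\Delta z+\tfrac1L\|z\|^2\\
&\ge\U(f)+2\ip{f-a}\Delta+(1-L)\|\Delta\|^2 .
\end{align*}
Minimizing over $w$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

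Proposition~\ref{prop:curv} shows that $J_\lambda$ is differentiable on $\F$, with
\[
\nabla J_\lambda(f)=2(1+\lambda)\big(f-(1-t)f^*-tP\Pi f\big),
\]
and that for $f,\Delta\in\F$,
\begin{equation}\label{eq:sandwich}
\big(1-\lambda(L-1)\big)\|\Delta\|^2\le J_\lambda(f+\Delta)-J_\lambda(f)-\ip{\nabla J_\lambda(f)}\Delta\le(1+\lambda)\|\Delta\|^2 .
\end{equation}
So $J_\lambda$ is convex, and \eqref{eq:iter} is gradient descent with step $1/(2+2\lambda)$. A minimizer $f_\lambda$ exists by coercivity, and $\|f_0-f_\lambda\|^2=\Ex(f_\lambda)\le\OPT$. Appendix~\ref{app:background} then gives $J_\lambda(f_k)-\OPT\le(1+\lambda)\OPT/k$.

Next let $\phi(f)=\frac12(\|f\|^2-\U(f))$ on $\F$. By Proposition~\ref{prop:curv}, its gradient is $P\Pi f$ and its first-order remainder lies between $0$ and $\frac L2\|\Delta\|^2$. Hence $P\Pi$ is $L$-Lipschitz. The update is therefore $tL$-Lipschitz, and it fixes $f_\lambda$. It follows that $\|f_k-f_\lambda\|^2\le(tL)^{2k}\OPT$. The upper bound in \eqref{eq:sandwich} at $f_\lambda$ gives the second estimate. \qed

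\subsection{Proof of Theorem~\ref{thm:kappa}(a)}

The preceding proof uses only the inequalities of Proposition~\ref{prop:curv} for $f,h\in\F$. The instance is $\kappa$-regular, so the upper inequality holds and $\U$ is continuously differentiable on $\F$. It remains to improve the lower constant to $1/\lambda^*(\kappa)$.

\paragraph{Step 1: The Second Derivative.} Move along a line in direction $\Delta\in\F$, with slope component $z$, and put $w_s=z^\top\Sigma_sz$. The $\Sigma_s$ have a common kernel. If $z$ lies in it, the structural term is constant along the line and $\U$ is convex there. Otherwise all $w_s$ are positive, and so are all $\sigma_s$ except possibly at one point of the line.

Away from that point, $\sigma_s''=(w_s-\sigma_s'^2)/\sigma_s$. Cauchy--Schwarz gives $\bar\sigma'^2\le\bar\sigma\,\E[\sigma_S'^2/\sigma_S]$, so $\frac12(\bar\sigma^2)''\le\E[\sigma_S]\,\E[w_S/\sigma_S]$. As the mean term in \eqref{eq:decomp} is convex,
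\[
\tfrac12\U''\ge-(\Gamma-1)\,\E w_S,\qquad \Gamma=\frac{\E[\sigma_S]\,\E[w_S/\sigma_S]}{\E w_S}.
\]
Since $\E w_S\le\|\Delta\|^2$, it suffices to prove $\Gamma-1\le1/\lambda^*(\kappa)$.

\paragraph{Step 2: A Kantorovich-Type Inequality.} Rescale so that $\sigma_S\in[1,\kappa]$ and $w_S\in[1,\kappa^2]$. Conditionally on $S$, replace $\sigma_S$ by a variable $\sigma\in\{1,\kappa\}$ with the same mean. By convexity of $1/x$, this does not decrease $\Gamma$.

Now $\E[w/\sigma]/\E w$ is a weighted average of $1$ and $1/\kappa$. It is largest when $w=\kappa^2$ on $\{\sigma=1\}$ and $w=1$ on $\{\sigma=\kappa\}$. For this configuration, with $q=\Prob(\sigma=1)$, expansion gives
\begin{equation}\label{eq:kant}
\Gamma-1=\frac{(\kappa-1)(\kappa^3-1)}{\kappa}\cdot\frac{q(1-q)}{q\kappa^2+1-q}\le\frac1{\lambda^*(\kappa)} .
\end{equation}
The last step is $\kappa^2/(1-q)+1/q\ge(\kappa+1)^2$, with equality at $q=1/(\kappa+1)$. \qed

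\section{A Common Reduction}\label{app:reduction}

\subsection{A Hard Subspace}

For $a=(a_j)_{j\in[N]}\in(\R^n)^N$, write $\|a\|_N^2=\E_j|a_j|^2$, where $j$ is uniform on $[N]$. The next lemma is essentially in \citet{grsw2016} and \citet{brs2017}. We include its proof for completeness.

\begin{lemma}\label{lem:subspace}
For every $\eta>0$ there is $n$ such that, given a rational subspace $\A\subset(\R^n)^N$, it is NP-hard to distinguish:
\begin{itemize}
\item[] \textsc{Yes}: $\A$ contains a point $a^\circ$ whose blocks $a_j^\circ$ are all standard basis vectors.
\item[] \textsc{No}: $\E_j|a_j|_\infty\le\eta\|a\|_N$ for all $a\in\A$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\alpha>0$ with $\alpha+\sqrt\alpha\le\eta$. In Theorem~\ref{thm:lc}, take $\zeta=\alpha^8/1024$, set $K=32T^2/\alpha^3$, and take $\gamma=\alpha^2/(16K^2)$. Define $\A$ by the equations
\[
\sum_{i:\,\pi_{ej}(i)=k}a_j(i)=\sum_{i:\,\pi_{ej'}(i)=k}a_{j'}(i)\qquad\text{for all }e=\{j,j'\},\ k\in[n'].
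\]
A satisfying labeling gives $a^\circ$.

Suppose that $a\in\A$ has $\|a\|_N=1$ and $\E_j|a_j|_\infty>\eta$. By Cauchy--Schwarz, $\Prob_j(|a_j|_\infty>\alpha)>\alpha$. So the set $V$ of vertices with $|a_j|_\infty>\alpha$ and $|a_j|^2\le2/\alpha$ has density at least $\alpha/2$. For $j\in V$, the set $I_j=\{i:|a_j(i)|\ge\alpha/(4T)\}$ has at most $K$ elements. Call an edge inside $V$ good if $\pi_{ej}$ is injective on $I_j$ at both endpoints. By (i) and (iii), good edges form a fraction at least $\alpha^2/8-K^2\gamma=\alpha^2/16$ of all edges.

On a good edge $\{j,j'\}$, take $i$ with $|a_j(i)|>\alpha$. By (ii), the sum over its fiber has absolute value at least $3\alpha/4$. The matching fiber at $j'$ has the same sum and at most one element of $I_{j'}$. It therefore contains a label $i'$ with $|a_{j'}(i')|\ge\alpha/2$.

Label each $j\in V$ independently and uniformly among its at most $8/\alpha^3$ labels with $|a_j(i)|\ge\alpha/2$. The expected fraction of satisfied edges is at least $(\alpha^2/16)(\alpha^3/8)^2=\zeta$. Thus no such $a$ exists for a negative instance of Label Cover.
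\end{proof}

\subsection{Sites and Noise}

A \emph{template} consists of a random type $\omega$ with finitely many values, numbers $m_\omega$, centered finitely supported variables $Z_\omega$, and a number $\ell\in[0,1]$. All these data are rational. Write $v_\omega^2=\Var(Z_\omega)$, and assume that $\bar v^2=\E v_\omega^2>0$.

A random \emph{site} is $s=(j,\omega,z)$. Here $j$ is uniform and independent of $\omega$, and $z$ consists of $n$ independent copies of $Z_\omega$. Since $n$ is constant, there are $O(N)$ sites. For $a\in\A$, put
\[
\xi=a_j^\top z,\qquad \xi^G=|a_j|\,v_\omega\,g,
\]
where $g\sim\mathcal N(0,1)$ is independent of $(j,\omega)$. Given $(j,\omega)$, both variables are centered and they have the same variance.

In the \textsc{Yes} case, the choice $a=\theta a^\circ$ gives $\xi$ the conditional law of $\theta Z_\omega$. In the \textsc{No} case, apply Lemma~\ref{lem:clt} given $(j,\omega)$, using $\sum_i|a_j(i)|^3\le|a_j|_\infty|a_j|^2$. For every $a\in\A$, this yields a coupling with
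\begin{equation}\label{eq:couple}
\E|\xi-\xi^G|\le C\eta\|a\|_N ,
\end{equation}
where $C$ depends only on the template.

In all the instances below, slopes are pairs $(a_0,a)\in\R\times\A$, written in a rational basis. The model $f^*$ has slope $(1,0)$, and $Y$ is $f^*$ plus independent standard normal noise. Features are centered within each group. Intercepts then only add $\E b_S^2$ to $\Ex$ and $\Var(b_S)$ to $\U$, so we set them to zero.

\subsection{The Gaussian Instance}

Let $q$ be the cube of a small positive rational, and let $\iota=q^{2/3}$. A reference group $0$ has probability $1-q$. Each site is a group, with $q$ times its probability as a site. The covariances are the positive definite quadratic forms
\begin{equation}\label{eq:gadget}
\sigma_0^2=a_0^2+\iota^2\|a\|_N^2,\qquad
\sigma_s^2=\ell^2a_0^2+(a_0m_\omega+\xi)^2+\iota^2\|a\|_N^2 .
\end{equation}
From now on, $o(1)$ denotes a quantity that tends to zero as $q,\eta\to0$, uniformly in the subspace, with $\lambda$ and the template fixed. Expectations involving $s$, $\omega$ or $\xi$ are over a random site.

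Since $\xi$ is conditionally centered,
\begin{equation}\label{eq:risk}
\Ex=(a_0-1)^2\Var(f^*)+(q\bar v^2+\iota^2)\|a\|_N^2,
\end{equation}
where $\Var(f^*)=1+o(1)$ and $\iota^2/q=o(1)$. Define
\[
\tilde A=\E(\sigma_s-\sigma_0)^2,\qquad
A=\E\Big(\sqrt{\ell^2a_0^2+(a_0m_\omega+\xi)^2}-|a_0|\Big)^2,
\]
and let $A^G$ be $A$ with $\xi^G$ in place of $\xi$. By \eqref{eq:decomp}, $\U=q\tilde A-q^2(\E\sigma_s-\sigma_0)^2$. The term in $\iota$ increases each standard deviation by at most $\iota\|a\|_N$. Hence
\begin{equation}\label{eq:unf}
q(1-q)\tilde A\le\U\le q\tilde A,\qquad \big|\tilde A^{1/2}-A^{1/2}\big|\le\iota\|a\|_N .
\end{equation}
When the squares in $A$ and $A^G$ are expanded, the quadratic terms agree and the cross term is $2|a_0|$-Lipschitz in the noise. In the \textsc{No} case, \eqref{eq:couple} therefore gives
\begin{equation}\label{eq:AG}
A\ge A^G-2C\eta|a_0|\,\|a\|_N .
\end{equation}

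\begin{lemma}\label{lem:gap}
Let $\Psi(m,x)=x^2+\lambda\big(\sqrt{\ell^2+(m+x)^2}-1\big)^2$. For the instance \eqref{eq:gadget},
\begin{align*}
\OPT/q&\le\inf_{\theta\ge0}\E\Psi(m_\omega,\theta Z_\omega)+o(1)&&\text{in the \textsc{Yes} case},\\
\OPT/q&\ge\inf_{\theta\ge0}\E\Psi(m_\omega,\theta v_\omega g)-o(1)&&\text{in the \textsc{No} case}.
\end{align*}
\end{lemma}

\begin{proof}
For the first bound, insert $(1,\theta a^\circ)$ in \eqref{eq:risk} and \eqref{eq:unf}.

For the second, note that $\OPT\le J_\lambda(f^*)=O(q)$. By \eqref{eq:risk}, a minimizer has $a_0=1+O(\sqrt q)$ and $\|a\|_N=O(1)$. The function $A^{1/2}$ is Lipschitz in $a_0$, with a constant depending only on the template. Replacing $a_0$ by $1$ thus changes $A$ by $o(1)$. Then \eqref{eq:risk}--\eqref{eq:AG} give
\[
\OPT/q\ge\bar v^2\|a\|_N^2+\lambda A^G|_{a_0=1}-o(1)=\E\Psi(m_\omega,|a_j|v_\omega g)-o(1).
\]
For each fixed $j$, the last expectation is at least the stated infimum.
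\end{proof}

\section{Proofs for the Hard Phase}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

The hypothesis says that $1/L<t$. Choose a rational $\ell\in(1/L,t)$. Use the template with one type, $m=0$, and $Z$ a uniform sign. With $r=\sqrt{\ell^2+x^2}$,
\begin{equation}\label{eq:square}
\Psi(0,x)=t-\ell^2+(1+\lambda)(r-t)^2 .
\end{equation}
Its minimum is $t-\ell^2>0$, attained at $|x|=x_0:=\sqrt{t^2-\ell^2}>0$.

\paragraph{Step 1: Gaussian Groups.} In \eqref{eq:gadget}, every group has standard deviation at least $\ell\sigma_0$, and every site has $\sigma_s\le\sigma_0+|\xi|$. Therefore
\[
\bar\sigma\le\sigma_0+q\|a\|_N\le(1+q^{1/3})\sigma_0,
\]
and the instance is $L$-regular for small $q$. By Lemma~\ref{lem:gap}, $\OPT/q\le t-\ell^2+o(1)$ in the \textsc{Yes} case. In the \textsc{No} case,
\[
\OPT/q\ge t-\ell^2+(1+\lambda)\inf_{\theta\ge0}\E\big(\sqrt{\ell^2+\theta^2g^2}-t\big)^2-o(1).
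\]
The expectation is continuous and coercive in $\theta$. It never vanishes, because $\ell\ne t$. Its infimum is thus positive, and small constants $q,\eta$ give a constant gap.

\paragraph{Step 2: Two Groups, Regularity.} Merge all sites into one group of probability $q$. Its score law $\nu$ is a mixture of the laws $\mathcal N(0,\sigma_s^2)$, with $K=N2^n$ equal weights. Fix a nonzero slope, and let $\psi$ be the increasing map that sends $\mathcal N(0,1)$ to $\nu$. We claim that
\begin{equation}\label{eq:psi}
\min_s\sigma_s\le\psi'\le K\max_s\sigma_s .
\end{equation}
Let $\Phi$ be the standard normal distribution function. The function $I=\Phi'\circ\Phi^{-1}$ is concave, and it increases on $[0,\frac12]$. At a point $y\le0$, put $u_s=\Phi(y/\sigma_s)\le\frac12$ and $u=\E u_s$. The density of $\nu$ at $y$ is $\E[I(u_s)/\sigma_s]$. By concavity it is at most $I(u)/\min_s\sigma_s$. Keeping only the largest $u_s$ shows that it is at least $I(u)/(K\max_s\sigma_s)$. Since $\psi'(\Phi^{-1}(u))$ is $I(u)$ divided by this density, \eqref{eq:psi} follows by symmetry.

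As functions of $\Phi^{-1}(u)$, the two group quantile functions have slopes $\sigma_0$ and $\psi'$. The barycenter has slope $(1-q)\sigma_0+q\psi'$. Its ratio to $\psi'$ is at most $1/\ell<L$. Since $|\xi|\le\sqrt{nN}\|a\|_N$, its ratio to $\sigma_0$ is at most $1+qK(1+\sqrt{nN}/\iota)$. This is at most $L$ when $q$ is a small enough inverse polynomial in $N$. The merged instance is then $L$-regular.

\paragraph{Step 3: Two Groups, the Gap.} In the \textsc{Yes} case, the slope $(1,x_0a^\circ)$ gives all sites the same variance. Merging changes nothing, so $\OPT/q\le t-\ell^2+o(1)$.

Suppose that a sequence of \textsc{No} instances with $q,\eta\to0$ also had $\limsup\OPT/q\le t-\ell^2$. By \eqref{eq:risk}, their minimizers have $a_0\to1$ and $\|a\|_N=O(1)$. So $\sigma_0\to1$, and the variance of $\nu$ is $r^2=\ell^2+\|a\|_N^2+o(1)$. Expanding in quantile functions gives
\[
\W_2^2\big(\nu,\mathcal N(0,1)\big)=(r-1)^2+r^{-1}\W_2^2\big(\nu,\mathcal N(0,r^2)\big).
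\]
Together with \eqref{eq:risk} and \eqref{eq:square}, this yields
\[
\OPT/q\ge t-\ell^2+(1+\lambda)(r-t)^2+\lambda r^{-1}\W_2^2\big(\nu,\mathcal N(0,r^2)\big)-o(1).
\]
Hence $\nu$ converges weakly to $\mathcal N(0,t^2)$. The characteristic function of $\nu$ at $y$ is the Laplace transform of $\sigma_s^2$ at $y^2/2$. It follows that $\sigma_s\to t$ in probability, and so $|\xi|\to x_0$. By \eqref{eq:couple}, also $|\xi^G|\to x_0$ in probability. This is impossible, because
\[
\Prob\big(x_0/2\le|\xi^G|\le2x_0\big)\le\sup_{\theta\ge0}\Prob\big(x_0/2\le\theta|g|\le2x_0\big)<1 .
\]
Thus there is $c'>0$ such that all \textsc{No} instances with small enough $q,\eta$ have $\OPT/q\ge t-\ell^2+c'$. \qed

\subsection{Proof of Theorem~\ref{thm:kappa}(b)}

\paragraph{Step 1: An Instance Where Noise Pays.} Choose a rational $k\in(1,\kappa)$ with $\lambda>\lambda^*(k)$. Take $\A$ from Lemma~\ref{lem:subspace} with $\eta=\frac12$, and write $y=\|a\|_N$. Consider two centered Gaussian groups with probabilities $1/(k+1)$ and $k/(k+1)$, and variances
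\[
\sigma_1^2=a_0^2+k^2y^2,\qquad\sigma_2^2=k^2a_0^2+y^2 .
\]
Their objective is a fixed continuous coercive function $H(a_0,y)$ on $\R\times[0,\infty)$. Its minimum $H^*$ is positive, since $\U(f^*)>0$.

The minimizer of $H(\cdot,0)$ has $a_0>0$. At that point, with $(w_1,w_2)=(k^2,1)$, the equality case of \eqref{eq:kant} gives
\[
\frac{\partial H}{\partial(y^2)}=(1+\lambda)\E w_S-\lambda\,\E[\sigma_S]\,\E[w_S/\sigma_S]=\Big(1-\frac\lambda{\lambda^*(k)}\Big)\E w_S<0 .
\]
So there is a constant $c>0$ such that $\{H\le H^*+c\}$ is compact and contained in $\{y\ge c\}$.

\paragraph{Step 2: Splitting the Second Group.} Let $B_1,\dots,B_K$ list the quadratic forms
\[
(|a_j|^2-y^2)/N\quad(j\in[N]),\qquad a_j(i)a_j(i')/N\quad(j\in[N],\ i\ne i').
\]
Then $K=O(N)$ and $|B_l|\le y^2$. Split the second group into $2K$ equally likely groups with variances $\sigma_2^2\pm\alpha B_l(a)$. For a small rational constant $\alpha>0$, the new instance is $\kappa$-comparable.

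The pooled covariance is unchanged, so splitting affects $J_\lambda$ only through the term $-\lambda\bar\sigma^2$. For $x>0$ and $|b|\le x$, the binomial series gives
\[
\sqrt x-\tfrac12\big(\sqrt{x+b}+\sqrt{x-b}\big)\ge b^2/(8x^{3/2}).
\]
Consequently $J_\lambda\ge H$ everywhere, with equality when all $B_l$ vanish. On $\{H\le H^*+c\}$ we have $J_\lambda\ge H+c'K^{-1}\sum_lB_l(a)^2$ for a constant $c'>0$.

\paragraph{Step 3: The Gap.} In the \textsc{Yes} case, all $B_l$ vanish on multiples of $a^\circ$, so $\OPT=H^*$.

In the \textsc{No} case, $\max_l|B_l(a)|\ge y^2/(10nN)$ for all $a\in\A$. Otherwise, normalize to $y=1$. Every block then has $|a_j|^2\ge0.9$ and
\[
|a_j|_\infty^2|a_j|^2\ge\sum_ia_j(i)^4\ge|a_j|^4-0.01 .
\]
This forces $|a_j|_\infty>\frac12$ for all $j$, a contradiction. It follows that $\OPT\ge H^*+c''N^{-3}$ for a constant $c''>0$. \qed

\section{Proof of Theorem~\ref{thm:gauss}}

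\paragraph{Step 1: Bounds on $\rho(\lambda)$.} A point mass at $(0,t)$ has $D=t$ and $\inf_\theta G_\theta=\lambda-2\lambda t/\pi$. This gives the lower bound.

For the upper bound, take $\theta^2=1/(2\pi)$. We show that $G_\theta\le(1+7\lambda/8)D$ pointwise. Put $r=\sqrt{m^2+v^2}$, $y=r-m$ and $x=y-\lambda(1-r)$. Then $v^2=y^2+2my$, and expansion gives
\[
(1+\lambda)D-G_\theta=x^2+(1+\lambda)(2my-\theta^2v^2)+2\lambda\big(\E|m+\theta vg|-m\big).
\]
Also $\E|m+\theta vg|\ge\max\{m,v/\pi\}\ge\max\{m,y/\pi\}$.

If $y\le2t$, then $2\lambda\ge(1+\lambda)y$, and the last term is at least $(1+\lambda)y(y/\pi-m)$. Using $my+y^2/\pi\ge v^2/\pi$ and then Cauchy--Schwarz,
\[
(1+\lambda)D-G_\theta\ge x^2+\frac{(1+\lambda)v^2}{2\pi}\ge\frac{\lambda v^2+(y-x)^2}{1+2\pi}=\frac{\lambda D}{1+2\pi}\ge\frac{\lambda D}8 .
\]
If $y>2t$, then $(1+\lambda)v^2\ge2\lambda(y+2m)$, and
\[
G_\theta-D\le-(1+\lambda)\Big(1-\frac1{2\pi}\Big)v^2+2\lambda\Big(m+y-\frac y\pi\Big)\le0 .
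\]

\paragraph{Step 2: The Relaxation.} Parametrize $\F$ by coordinates $w$ in a basis. There are positive semidefinite matrices $R$, $H$ and $C_s$ such that
\[
\Ex=(w-w^*)^\top R(w-w^*),\qquad\Var(\E[f\mid S])=w^\top Hw,\qquad\sigma_s^2=w^\top C_sw .
\]
Here $R\succ0$. With $\bar C=\sum_sp_sC_s$, we have $R\succeq H+\bar C$. Minimize over $(w,W)$ with $W\succeq ww^\top$ the function
\[
\tilde J=\mathrm{tr}\big((R+\lambda H+\lambda\bar C)W\big)-2w^\top Rw^*+w^{*\top}Rw^*-\lambda\Big(\sum_sp_s\sqrt{\mathrm{tr}(C_sW)}\Big)^2 .
\]
It is convex, because $(\sum_sp_s\sqrt{x_s})^2$ is a positive combination of geometric means. It equals $J_\lambda$ when $W=ww^\top$, so its minimum is at most $\OPT$.

For a feasible point, put $V=W-ww^\top$ and
\[
m_s^2=w^\top C_sw,\quad v_s^2=\mathrm{tr}(C_sV),\quad r_s^2=m_s^2+v_s^2,\quad c=\sum_sp_sr_s .
\]
Then
\[
\tilde J=K_0+K_1+\sum_sp_s\big[v_s^2+\lambda(r_s-c)^2\big],
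\]
where $K_0=\Ex(w)+\lambda w^\top Hw\ge0$ and $K_1=\mathrm{tr}((R-\bar C+\lambda H)V)\ge0$. In particular $\tilde J\ge\Ex(w)+\mathrm{tr}(RV)$, so the sublevel sets are explicitly bounded. The ellipsoid method thus minimizes $\tilde J$ to additive accuracy $e$ in time polynomial in the input size and $\log(1/e)$.

\paragraph{Step 3: A Gaussian Comparison.} Let $\chi$ be a centered Gaussian vector whose covariance $\Lambda$ has trace $v^2$, and let $|b|=m$. For $u>0$,
\[
\E e^{-u|b+\chi|^2}=\frac{\exp\big(-u\,b^\top(I+2u\Lambda)^{-1}b\big)}{\det(I+2u\Lambda)^{1/2}}
\le\frac{\exp\big(-um^2/(1+2uv^2)\big)}{(1+2uv^2)^{1/2}}=\E e^{-u(m+vg)^2}.
\]
Since $|x|$ is a positive multiple of $\int_0^\infty(1-e^{-u|x|^2})u^{-3/2}\,du$, we conclude that $\E|b+\chi|\ge\E|m+vg|$. The second moments of the two variables are equal.

\paragraph{Step 4: Rounding.} Output the model with coordinates $w+\theta\chi$, where $\chi\sim\mathcal N(0,V)$. Bound $\Var(\sigma_S)$ by $\sum_sp_s(\sigma_s-c)^2$, and apply Step 3 to $C_s^{1/2}(w+\theta\chi)$. The expected objective is at most
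\[
B(\theta)=K_0+\theta^2K_1+\sum_sp_s\big[\theta^2v_s^2+\lambda\,\E(|m_s+\theta v_sg|-c)^2\big].
\]
We claim that $\inf_\theta B(\theta)\le\rho(\lambda)\tilde J$. If $c=0$, take $\theta=0$. Otherwise, let $\tau$ put mass $c^2p_s$ at each $(m_s/c,v_s/c)$, and mass $K_1/((1+\lambda)x^2)$ at $(0,x)$, where $x>1$. As $x\to\infty$, the contribution of the last atom to $\int D\,d\tau$ tends to $K_1$. Moreover,
\[
G_\theta(0,x)\ge\theta^2x^2+\lambda(\theta x-1)^2\ge(1-1/x)(1+\lambda)\theta^2x^2-\lambda x .
\]
Thus $\int G_\theta\,d\tau\ge(1-1/x)(B(\theta)-K_0)-K_1/x$ for every $\theta$. Apply \eqref{eq:rho} and let $x\to\infty$ to get $\inf_\theta B-K_0\le\rho(\lambda)(\tilde J-K_0)$. The claim follows because $\rho(\lambda)\ge1$.

It remains to find $\theta$ when $V\ne0$. Change variable to $\vartheta=\theta\sqrt{\mathrm{tr}(RV)}$. Then $B\ge\vartheta^2$, so a minimizer has $\vartheta^2\le(1+\lambda)\tilde J$. By Minkowski's inequality and $H+\bar C\preceq R$, the function $\sqrt B$ is $\sqrt{1+\lambda}$-Lipschitz in $\vartheta$. A grid whose size depends only on $\lambda$ and $\delta$ therefore contains a point with $B\le(\rho(\lambda)+\delta)\tilde J$. Rescaling the numerical tolerance gives the stated guarantee.

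\paragraph{Step 5: Matching Hardness.} Fix $\rho'$ with $1<\rho'<\rho(\lambda)$, and a probability measure $\tau$ whose ratio in \eqref{eq:rho} exceeds $\rho'$. Then $\int v^2d\tau>0$, since the ratio would otherwise be $1$. Under small perturbations of the atoms and weights, the minimizing $\theta$ stays bounded, so the ratio varies continuously. We may thus assume that the weights, the $m_\omega$ and the $r_\omega=\sqrt{m_\omega^2+v_\omega^2}$ are rational, with $r_\omega>0$.

Use the atoms as types and take $\ell=0$. Define $Z_\omega$ by $m_\omega+Z_\omega=\pm r_\omega$, with probabilities $(1\pm m_\omega/r_\omega)/2$. It is centered with variance $v_\omega^2$, and
\[
\E\Psi(m_\omega,Z_\omega)=\int D\,d\tau,\qquad \E\Psi(m_\omega,\theta v_\omega g)=\int G_\theta\,d\tau .
\]
For small constants $q,\eta$, Lemma~\ref{lem:gap} gives a gap larger than $\rho'$. \qed

\section{Proof of Theorem~\ref{thm:general}}

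Since $\sqrt\U$ is $1$-Lipschitz, every $f\in\F$ satisfies
\[
\U(f^*)\le\big(\sqrt{\Ex(f)}+\sqrt{\U(f)}\big)^2\le(1+1/\lambda)J_\lambda(f).
\]
This proves the first claim. For hardness, we make fairness require rare jumps at many different scales. A single mixture of Gaussians with bounded variance can supply only a few of them.

\paragraph{Step 1: The Instance.} Fix a rational $\alpha\in(0,1)$ and an integer $K$. Let $\omega$ be uniform on $[K]$, and put $h_\omega=(8/\alpha)^\omega$. Let $Z_\omega$ take each value $\pm h_\omega$ with probability $1/(2h_\omega^2)$, and be zero otherwise. Then $v_\omega=1$. Choose rational $m_\omega$ with mean zero and pairwise distances at least $2h_K+\Delta$, where $\Delta>0$.

The first group has probability $1-q$ and score $a_0(m_\omega+Z_\omega)$. The second has probability $q$ and score $a_0m_\omega+\xi$. Both scores are linear in $(a_0,a)$, with finitely supported centered features. We have
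\[
\Ex=(a_0-1)^2\Var(f^*)+q\|a\|_N^2,\qquad\Var(f^*)\ge1-q .
\]
In the \textsc{Yes} case, use the slope $(1,ta^\circ)$ and couple the groups through $(\omega,Z_\omega)$. This gives $\OPT\le qt^2+\lambda q(1-t)^2=qt$.

\paragraph{Step 2: The \textsc{No} Case.} Since $\OPT\le\lambda\U(f^*)\le\lambda q$, a minimizer has $\|a\|_N^2\le\lambda$ and $a_0=1+o(1)$. Replacing $a_0$ by $1$ changes the distance between the two score laws by $o(1)$. Call the resulting laws $\nu_1,\nu_2$.

Let $O_\omega=\{y:\alpha h_\omega\le|y-m_\omega|\le2h_\omega\}$. The law $\nu_1$ puts total mass $1/(Kh_\omega^2)$ on the two points $m_\omega\pm h_\omega$. Both are at distance at least $(1-\alpha)h_\omega$ from the complement of $O_\omega$. Hence
\begin{equation}\label{eq:jumps}
\W_2^2(\nu_1,\nu_2)\ge(1-\alpha)^2\Big(1-\sum_\omega h_\omega^2\,\nu_2(O_\omega)\Big).
\end{equation}
A site of another type reaches $O_\omega$ only if $|\xi|\ge\Delta$. By Chebyshev's inequality, such sites contribute at most $Kh_K^2\lambda/\Delta^2$ to the sum.

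The law of $\xi^G=|a_j|g$ does not depend on the type. By \eqref{eq:couple} and Markov's inequality, sites of the matching type contribute at most
\[
\frac1K\sum_\omega h_\omega^2\,\Prob\big(\alpha h_\omega/2\le|\xi^G|\le3h_\omega\big)+o(1)
\le\frac{4\,\E(\xi^G)^2}{\alpha^2K}+o(1)\le\frac{4\lambda}{\alpha^2K}+o(1).
\]
Here we used that the intervals $[\alpha h_\omega/2,3h_\omega]$ are disjoint.

Choose $\alpha$ small, then $K$ large, then $\Delta$ large, and finally $q,\eta$ small. The right side of \eqref{eq:jumps} is then arbitrarily close to $1$, so $\OPT/q$ is arbitrarily close to $\lambda$. The gap tends to $\lambda/t=1+\lambda$. \qed

\section{Proof of Theorem~\ref{thm:shrink}}

Use one type, with $\ell=0$ and $m=\frac12$. Let $Z=\frac12$ with probability $\frac34$, and $Z=-\frac32$ otherwise. Then $Z$ is centered and $|m+Z|=1$.

\paragraph{Step 1: Symmetric Noise Does Not Help.} Let $\chi$ be a symmetric square-integrable variable. From $(x-\frac12)_+\le x_+^2/2$ we get $\E|\frac12+\chi|=\frac12+2\E(\chi-\frac12)_+\le\frac12+\frac12\E\chi^2$. Therefore
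\[
\E\big(|\tfrac12+\chi|-1\big)^2=\tfrac54+\E\chi^2-2\E|\tfrac12+\chi|\ge\tfrac14 .
\]
By homogeneity, $A^G\ge a_0^2/4$. The triangle inequality gives $\bar v\|a\|_N\le A^{1/2}+|a_0|$. Insert these two bounds in \eqref{eq:AG} and \eqref{eq:unf}. In the \textsc{No} case we obtain, uniformly over all slopes,
\begin{equation}\label{eq:half}
\min\{A^{1/2},\tilde A^{1/2}\}\ge\big(\tfrac12-o(1)\big)|a_0| .
\end{equation}

\paragraph{Step 2: Gaussian Groups.} Use the instance \eqref{eq:gadget}. In the \textsc{Yes} case, the slope $(1,a^\circ)$ gives every group variance $1+\iota^2$. It is exactly fair, and $\Ex=o(1)$ by \eqref{eq:risk}.

In the \textsc{No} case, note that $\U(f^*)=q(1-q)/4$. If $\U(f)\le\varepsilon\,\U(f^*)$, then $\tilde A\le\varepsilon/4$ by \eqref{eq:unf}. So $|a_0|\le\sqrt\varepsilon+o(1)$ by \eqref{eq:half}, and \eqref{eq:risk} gives the required bound on $\Ex(f)$.

\paragraph{Step 3: Two Equally Likely Groups.} Let $\varsigma$ be an independent uniform sign. The first group has score $\varsigma a_0$. The second has score $f_2=\varsigma a_0$ with probability $1-q$, and $f_2=\varsigma(a_0/2+\xi)$ with probability $q$. Then $\U(f^*)=q/16$ and $\Var(f^*)=1-3q/8$. In the \textsc{Yes} case, the slope $(1,a^\circ)$ makes both scores uniform signs, with $\Ex=3q/8$.

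In the \textsc{No} case, allow the first group its own coefficient $a_0'$. Taking absolute values does not increase $\W_2$. So $\U(f)\le\varepsilon\,\U(f^*)$ implies
\[
\frac{\varepsilon q}4\ge\E\big(|f_2|-|a_0'|\big)^2\ge\max\Big\{q(1-q)A,\ (1-q)\big(|a_0|-|a_0'|\big)^2\Big\},
\]
where the first entry is a lower bound for $\Var|f_2|$, as in \eqref{eq:unf}. By \eqref{eq:half}, both $|a_0|$ and $|a_0'|$ are at most $\sqrt\varepsilon+o(1)$. Finally,
\[
\Ex(f)\ge\tfrac12(1-a_0')^2+\tfrac12(1-3q/4)(1-a_0)^2\ge\big((1-\sqrt\varepsilon)^2-o(1)\big)\Var(f^*).
\]
Taking $q$ and $\eta$ to be small constants proves the theorem. \qed

\end{document}
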